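# Short proofs of convergence rates for relatively strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the two convergence theorems of Stonyakin, Titov, Makarenko and Alkousa for variational inequalities with relatively strongly monotone operators. Both are treated by one argument: the function minimized at a step is bounded from below and from above. For relatively bounded operators, this gives their estimate for the subgradient method with the same constant. For relatively smooth operators, their theorem on restarts is false as printed, as one-dimensional examples show. We keep their inner method, restart it from a Bregman centroid, and prove the announced accuracy and iteration bound, without the geometric factor $\Omega$. The proof needs no norm, no rescaling of the prox-function and no passage from weak to strong solutions.

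## 1. Introduction and problem statement

Many first-order methods keep their convergence rates when the squared norm in the assumptions is replaced by a Bregman divergence [2, 3]. Stonyakin, Titov, Makarenko and Alkousa [1] state two results of this kind for relatively strongly monotone variational inequalities. Their Theorem 1 treats relatively bounded operators and gives an $O(1/N)$ estimate for mirror descent, with the steps and weights of [4]. Their Theorem 2 (see also [5]) treats relatively smooth operators. It asserts that restarts of the adaptive version [6] of Nemirovski's mirror prox [7] reach divergence $\varepsilon$ from the solution within

$$
\left\lceil \frac{2L\Omega}{\mu}\log_2\frac{R_0^2}{\varepsilon}\right\rceil \tag{1}
$$

iterations. Here $R_0^2$ bounds the initial divergence, and $\Omega/2$ bounds the prox-function on the feasible part of the unit ball.

The restart procedure in [1] shifts and rescales the prox-function, as in the setting of norms [8]. Relative assumptions do not survive this operation, and Theorem 2 of [1] fails for that procedure. We therefore prove its conclusion for a corrected procedure. The prox-function stays fixed, and each restart point minimizes a weighted sum of divergences to points already computed. Such a point is called a sided Bregman centroid [9]. With this choice, the analysis of a restart takes one line.

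The closest valid results known to us avoid restarts by changing the iteration itself. An extra divergence in the second step of mirror prox appears in [10, Section 5.3]. It is analysed under relative smoothness in [11, Appendix D.1], and with adaptive steps in [12, 13]. These are the simplest proofs of the linear rate that we know, and Remark 5 shortens them as well. Our only tool, Lemma 1, is the familiar optimality property of a Bregman step [14]. Reasoning with the values of the minimized functions is in the spirit of Nesterov's estimate functions, used for strongly monotone operators in [15].

Section 2 deals with relatively bounded operators and Section 3 with relatively smooth ones. Section 4 contains the counterexamples, on which the proofs do not depend.

Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $g:Q\to\mathbb R^n$. We assume that there is a weak solution, that is, a point $x_*\in Q$ with

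$$
\langle g(x),x_*-x\rangle\le 0\qquad\forall x\in Q. \tag{2}
$$

The prox-function $d$ is convex and differentiable, and

$$
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge0 .
$$

Every subproblem below amounts to minimizing $d$ plus a linear function over $Q$. As in [1], the subproblems of the methods are taken to be solvable. Any minimizer may be chosen.

**Definition 1.** Let $\mu,M,L>0$. The operator $g$ is *relatively $\mu$-strongly monotone*, *relatively $M$-bounded* or *relatively $L$-smooth* if, respectively, for all $x,y,z\in Q$,

$$
\langle g(y)-g(x),y-x\rangle\ge\mu V(x,y)+\mu V(y,x), \tag{3}
$$

$$
\langle g(x),x-y\rangle\le M\sqrt{2V(y,x)}, \tag{4}
$$

$$
\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y). \tag{5}
$$

**Remark 1.** Condition (3) implies, for all $x,w\in Q$,

$$
\langle g(w),x-w\rangle+\mu V(x,w)\le\langle g(x),x-w\rangle. \tag{6}
$$

Following Minty's usual argument, take $x=x_*+t(w-x_*)$ with $0<t<1$. The right side equals $\frac{1-t}{t}\langle g(x),x_*-x\rangle\le0$, and the left side is continuous in $x$. Letting $t\to0$ gives

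$$
\langle g(w),x_*-w\rangle+\mu V(x_*,w)\le0\qquad\forall w\in Q. \tag{7}
$$

No continuity of $g$ is used.

## 2. The subgradient method for relatively strongly monotone and relatively bounded operators

The method of [1] starts from $x_0\in Q$ and sets

$$
x_{k+1}=\arg\min_{x\in Q}\{h_k\langle g(x_k),x\rangle+V(x,x_k)\},\qquad h_k=\frac{2}{\mu(k+1)}. \tag{8}
$$

The following fact serves both this section and the next.

**Lemma 1.** *Suppose that $\varphi-c\,d$ is affine and that $u$ minimizes $\varphi$ on $Q$. Then*

$$
\varphi(u)+cV(x,u)\le\varphi(x)\qquad\forall x\in Q.
$$

*Proof.* By the definition of $V$, the right side minus the left side is $\langle\nabla\varphi(u),x-u\rangle$. This is nonnegative at a minimizer. ∎

Assume (3) and (4), and put $\lambda=1/h_k=\mu(k+1)/2$. The point $x_{k+1}$ minimizes

$$
\varphi(x)=\langle g(x_k),x-x_k\rangle+\lambda V(x,x_k).
$$

With $r=\sqrt{2V(x,x_k)}$, condition (4) gives $\varphi(x)\ge-Mr+\lambda r^2/2\ge-M^2/(2\lambda)$ on $Q$. Bounding $\varphi$ from below by Lemma 1 and from above by (6), we obtain

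$$
\frac{\mu(k+1)}2V(x,x_{k+1})-\frac{M^2}{\mu(k+1)}
\;\le\;\varphi(x)\;\le\;
\langle g(x),x-x_k\rangle+\frac{\mu(k-1)}2V(x,x_k).
$$

Multiply by $k$ and sum over $k=1,\dots,N$. The divergences telescope, so

$$
\sum_{k=1}^Nk\,\langle g(x),x_k-x\rangle\le\frac{NM^2}{\mu}\qquad\forall x\in Q.
$$

Dividing by $N(N+1)/2$ proves Theorem 1 of [1] exactly as stated there.

**Theorem 1.** *Let $g$ satisfy (3) and (4). For the iterates (8) and every $N\ge1$,*

$$
\sup_{x\in Q}\langle g(x),\widehat x-x\rangle\le\frac{2M^2}{\mu(N+1)},
\qquad\text{where}\quad
\widehat x=\sum_{k=1}^N\frac{2k}{N(N+1)}\,x_k .
$$

## 3. Adaptive mirror prox for relatively strongly monotone and relatively smooth operators

The iteration and its acceptance test are those of [1, Algorithm 1].

> **Algorithm 1.** Adaptive mirror prox.
>
> **Input:** $z_0\in Q$, $L_0>0$.
>
> For $k=0,1,\dots$, try $\lambda=L_k/2,\ L_k,\ 2L_k,\dots$ in turn, computing
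> $$w_k=\arg\min_{x\in Q}\{\langle g(z_k),x\rangle+\lambda V(x,z_k)\},$$
> $$z_{k+1}=\arg\min_{x\in Q}\{\langle g(w_k),x\rangle+\lambda V(x,z_k)\},$$
> until
> $$\langle g(z_k)-g(w_k),z_{k+1}-w_k\rangle\le\lambda V(w_k,z_k)+\lambda V(z_{k+1},w_k). \tag{9}$$
> Then set $L_{k+1}=\lambda$.

Write $S_N=\sum_{k=0}^{N-1}1/L_{k+1}$, and define

$$
\Phi_N(x)=V(x,z_N)+\sum_{k=0}^{N-1}\frac{\mu}{L_{k+1}}V(x,w_k).
$$

**Lemma 2.** *If $g$ satisfies (3), then $\Phi_N(x_*)\le V(x_*,z_0)$.*

*Proof.* Fix $k$ and write $z,w,z^+,\lambda$ for $z_k,w_k,z_{k+1},L_{k+1}$. The points $w$ and $z^+$ minimize, respectively,

$$
\psi(x)=\langle g(z),x-w\rangle+\lambda V(x,z),\qquad
\varphi(x)=\langle g(w),x-w\rangle+\lambda V(x,z).
$$

The test (9) and Lemma 1 give

$$
\psi(z^+)-\varphi(z^+)\le\psi(w)+\lambda V(z^+,w)\le\psi(z^+), \tag{10}
$$

so $\varphi(z^+)\ge0$. By Lemma 1 and (7),

$$
\lambda V(x_*,z^+)\le\varphi(x_*)\le\lambda V(x_*,z)-\mu V(x_*,w).
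$$

Divide by $\lambda$ and sum over $k$. ∎

The function $\Phi_N$ is known to the method, and Lemma 2 bounds its value at the unknown solution. This suggests restarting from its minimizer.

> **Algorithm 2.** Restarts from the Bregman centroid.
>
> **Input:** $\mu>0$, $L_0>0$, $x_0\in Q$, $R_0^2\ge V(x_*,x_0)$, $0<\varepsilon<R_0^2$.
>
> For $p=0,1,\dots$, as long as $R_p^2>\varepsilon$:
>
> 1. Run Algorithm 1 from $z_0=x_p$ until $\mu S_N\ge\frac12$ or $R_p^2/(1+\mu S_N)\le\varepsilon$. For $p\ge1$, use the last accepted value of $\lambda$ as its input $L_0$.
> 2. Set $x_{p+1}=\arg\min_{x\in Q}\Phi_N(x)$ and $R_{p+1}^2=R_p^2/(1+\mu S_N)$.
>
> **Output:** the last point $x_p$.

**Remark 2.** The function $\Phi_N-(1+\mu S_N)d$ is affine. Step 2 is therefore one ordinary proximal subproblem, and it needs no evaluation of $g$. For $d=\frac12\|\cdot\|_2^2$, its solution is a weighted mean of $z_N,w_0,\dots,w_{N-1}$. The method uses neither $L$ nor $\Omega$.

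We exclude the case $V\equiv0$ on $Q\times Q$, in which every point already has the required accuracy. Comparing (3) with (5) at $x=y$ then shows that $\mu\le L$.

**Theorem 2.** *Let $g$ satisfy (3) and (5), and let $L_0\le2L$. Algorithm 2 returns a point with $V(x_*,x_p)\le\varepsilon$. In total it performs at most*

$$
\left\lceil\frac{2L}{\mu}\log_2\frac{R_0^2}{\varepsilon}\right\rceil \tag{11}
$$

*iterations of Algorithm 1.*

*Proof.* Since $\Phi_N\ge0$, Lemmas 1 and 2 give

$$
(1+\mu S_N)\,V(x_*,x_{p+1})\le\Phi_N(x_*)\le V(x_*,x_p). \tag{12}
$$

Hence $V(x_*,x_p)\le R_p^2$ for all $p$, which proves the accuracy claim.

It remains to count iterations. By (5), every $\lambda\ge L$ passes the test (9). Thus $L_{k+1}\le\max\{L_k/2,\,2L\}$, and all accepted values are at most $2L$. Each iteration therefore adds at least $q=\mu/(2L)\le\frac12$ to $\mu S_N$.

If a run performs its $j$-th iteration, then $(j-1)q\le\mu S_{j-1}<\frac12$. So $jq<1$, and

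$$
1+\mu S_j\ge1+jq\ge2^{jq}.
$$

Multiplying over the runs shows that, after $T$ iterations in total, the current value of $R_p^2/(1+\mu S_j)$ is at most $2^{-Tq}R_0^2$. The algorithm stops as soon as this value is at most $\varepsilon$, which gives (11). ∎

**Remark 3.** The condition $L_0\le2L$ is tacit in [1, Remark 4] and explicit in [13]. A larger $L_0$ costs at most $\lceil\log_2(L_0/(2L))\rceil$ extra iterations. Indeed, at most that many accepted values exceed $2L$, and the proof applies with $j$ and $T$ counting only the other iterations.

**Remark 4.** Bound (11) implies (1) for every $\Omega\ge1$. This is the usual range, since a $1$-strongly convex $d$ with $\min d=d(0)=0$ is at least $\frac12$ on the unit sphere. Some such normalization is necessary in (1), because subtracting a constant from $d$ makes $\Omega$ arbitrarily small without changing $V$.

For $\Omega\ge\frac32$ one may also keep the restart threshold $\mu S_N\ge\Omega$ of [1]. Then $u=jq/\Omega<2$ and $1+\mu S_j\ge1+\frac32u\ge2^u$, which gives (1).

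**Remark 5.** The methods without restarts [11–13] choose $z^+$ to minimize $\varphi+\mu V(\cdot,w)$, in the notation of Lemma 2. Chain (10) uses nothing about $z^+\in Q$ except the test (9), so $\varphi(z^+)\ge0$ still holds. By Lemma 1 and (7),

$$
(\lambda+\mu)V(x_*,z^+)\le\varphi(x_*)+\mu V(x_*,w)\le\lambda V(x_*,z).
$$

This line and (10) prove the contraction in [13, Theorem 1]. They replace the addition and rearrangement of two three-point inequalities carried out there.

## 4. Counterexamples for restarts with a rescaled prox-function

In [1, Algorithm 2], run number $p$ uses the prox-function $d_p(x)=R_p^2\,d\big((x-x_p)/R_p\big)$. It starts at the minimizer of $d_p$, stops when $S_N\ge\Omega/\mu$, and returns $z_N$. The first example shows that bound (1) fails for this procedure, whichever point a run returns.

**Example 1.** Let $Q=\mathbb R$, let $K\ge64$ be a power of two, and put

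$$
d(x)=\frac{x^2}2+\frac{K-1}2\big(\max\{x-1,0\}\big)^2,\qquad g(x)=d'(x)-d'(K).
$$

The function $d$ is $1$-strongly convex, $\min d=d(0)=0$, and we may take $\Omega=1$. The identity

$$
(g(y)-g(z))(x-z)=V(x,z)+V(z,y)-V(x,y)
$$

gives (3) and (5) with $\mu=L=1$. The solution is $x_*=K$, and $g(x)=K(x-K)$ for $x\ge1$.

Take $x_0=K+1$, $R_0=K^2$, $L_0=2$ and $\varepsilon=1$. Then $V(x_*,x_0)=K/2\le R_0^2$. Moreover, $d_0(x)=\frac12(x-x_0)^2$ for $x\le x_0+K^2$, so $z_0=x_0$.

From $z_k=x_0$, a trial value $\lambda=K/t$ with $1\le t\le K$ produces

$$
w_k=x_0-t\ge1,\qquad z_{k+1}=x_0+t^2-t\le x_0+K^2 .
$$

With the divergence of $d_0$, the test (9) becomes $\lambda t^4\le\frac\lambda2(t^2+t^4)$. In this range it holds only for $t=1$. Thus every iteration accepts $\lambda=K$ and leaves $z_{k+1}=x_0$.

It follows that $S_N=N/K$, and the first run alone takes $K$ iterations. Bound (1) allows only $8\log_2K<K$. As $K$ is arbitrarily large, no constant factor repairs the bound.

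With the output $z_N$, the accuracy claim fails even in the Euclidean case.

**Example 2.** Let $Q=\mathbb R$, $d(x)=x^2/2$, $g(x)=x$, $x_0=R_0=1$ and $L_0=2$, so that $\mu=L=\Omega=1$. Each $d_p$ has minimizer $x_p$ and the same divergence as $d$. The computation above, with $t=1/\lambda$, shows that $\lambda=\frac12$ is rejected and $\lambda=1$ is accepted. Then $w_k=0$ and $z_{k+1}=z_k=1$. Every run returns its starting point, so $V(x_*,x_p)=\frac12$ for all $p$.

The examples correspond to two steps of the proof in [1]. That proof applies assumptions on $d$ to runs made with $d_p$. It also takes $w_{N-1}$ as the output and uses monotonicity of $V(x_*,w_k)$, although monotonicity was established only for $V(x_*,z_k)$.

## 5. Conclusion

Both rates follow from two-sided bounds on the functions that the methods minimize. For Theorem 1, the ingredients are those of [1], and the gain is a shorter computation. For Theorem 2, the printed restart procedure had to be corrected, and the correction also simplifies the proof. The single chain (12) replaces the rescaled prox-functions, the constant $\Omega$, the averaged gap estimate and the comparison of a last iterate with an average.
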